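# Testing Juntas Nearly Optimally under Every Product Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blais showed that $O(k/\epsilon+k\log k)$ queries suffice to test $k$-juntas under any product distribution, and this is nearly optimal under the uniform one. We ask how many queries each individual product distribution requires. We answer with an explicit formula, which involves only the probability of the most likely value of each coordinate. For fixed $\epsilon$, the formula gives the query complexity up to a constant factor in $\epsilon$ and factors polylogarithmic in the answer itself. It holds for arbitrary finite domains and ranges.

Under the $p$-biased distribution on at least $2k$ bits, the complexity is $\tilde\Theta(\min\{k,\,1+p^2k^2\})$. Testing thus becomes sublinear in $k$ below $p\approx k^{-1/2}$. When $p=O(1/k)$, the number of queries does not depend on $k$ at all.

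The tester counts the relevant coordinates in a random sample, after tilting the distribution to make them easier to see. One ingredient is a procedure that finds $t$ parts containing relevant coordinates with $\tilde O(t+1/\tau)$ queries, provided that $t$ parts have influence at least $\tau$.

**Keywords:** Property testing, juntas, instance optimality, reverse hypercontractivity

## 1. INTRODUCTION

The features in a large dataset are often far from balanced. Most patients do not carry a given mutation, and most documents do not contain a given word. A target function on such data may depend on thousands of features, although only a few of them take an unusual value in any one example.

Suppose that we wish to test whether such a function depends on at most $k$ features, that is, whether it is a *$k$-junta*. The algorithm of Blais [2] applies whenever the features are independent. Its query bound is the same for all product distributions, while the lower bounds that make it nearly optimal concern uniformly random bits.

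This article asks for which product distributions that bound is nearly optimal, and what the right bound is for the others.

### 1.1 Previous work

Fischer et al. [9] gave the first junta testers with $\mathrm{poly}(k/\epsilon)$ queries. Blais [2] obtained $O(k/\epsilon+k\log k)$ for all product distributions and finite ranges. Under the uniform distribution, Chockler and Gutfreund [8] proved a lower bound of $\Omega(k)$, which Sağlam [13] raised to $\Omega(k\log k)$. Bshouty [5] showed that $\tilde O(k/\epsilon)$ queries suffice even under an arbitrary unknown distribution. A recent summary appears in [6].

Juntas have also been tested with relative error [7], a model aimed at sparse functions, and from random examples alone [1]. The bounds in these models are at least linear in $k$. We know of no earlier tester whose query complexity decreases with the bias of the distribution.

The closest work in technique is that of Ron and Tsur [12]. They distinguish $k$-juntas from functions far from $(1+\gamma)k$-juntas under the uniform distribution, where $\tilde\Theta(k)$ queries are still needed for constant $\gamma$. The form of our question follows the instance-optimal identity testing of Valiant and Valiant [14].

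### 1.2 Our results

Let $\Omega=\mu_1\times\dots\times\mu_n$ be a product distribution known to the tester. The *activity* of coordinate $i$ is
$$p_i=1-\max_a\mu_i(a).$$
We order the coordinates so that $p_1\ge p_2\ge\cdots$. By adding coordinates with a single possible value, we may assume that $n\ge 2k$.

**DEFINITION (HEAVY WINDOWS).** A *window* is an interval $[a,b]$ of integers with $1\le a\le b\le k$. It is *$\epsilon$-heavy* if $p_{k+a}+\dots+p_{k+b}\ge\epsilon$. Let
$$\Phi_\epsilon=\max_{[a,b]\ \epsilon\text{-heavy}}\left(a\,p_b+k\min\Big\{1,\frac{b}{(b-a+1)^2}\Big\}\right),$$
and let $\Phi_\epsilon=1$ if no window is $\epsilon$-heavy.

We always have $1\le\Phi_\epsilon\le 2k$. The next two theorems hold for every $\Omega$, every $k\ge1$, and every $0<\epsilon\le1$.

**THEOREM 1.1.** *Let $\Phi=\Phi_{\epsilon/300}$. For any finite range, $k$-juntas can be $\epsilon$-tested under $\Omega$ with $O\big(\epsilon^{-3}\,\Phi\log^7(2\Phi/\epsilon)\big)$ queries.*

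**THEOREM 1.2.** *If boolean $k$-juntas can be $(\epsilon/600)$-tested under $\Omega$ with $q$ adaptive queries, then $q+1\ge c_\epsilon\,\Phi_\epsilon/\log^4(2\Phi_\epsilon)$, where $c_\epsilon>0$ depends only on $\epsilon$.*

The logarithms are those of $\Phi$, so no dependence on $k$ or $n$ is hidden in them. As in [14], the two bounds match after a constant-factor change in the distance parameter. We do not determine the optimal dependence on $\epsilon$.

**COROLLARY 1.3.** *Fix $\epsilon\le1/600$. Under the $p$-biased distribution on $n\ge2k$ bits, with $p\le1/2$, the query complexity of $\epsilon$-testing $k$-juntas lies between $\Omega(M)-1$ and $O(M\log^7(2M))$, where*
$$M=\min\{k,\ 1+p^2k^2\}.$$

The formula also covers mixed biases. For example, take $k$ uniform bits together with $m$ bits of bias $1/m$, where $2\le m\le k$. Then $\Phi_\epsilon=\Theta(m+k/m)$ for fixed $\epsilon\le1/2$.

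Two-sided error is essential. Any $k+1$ inputs can be told apart by $k$ coordinates, so any $k+1$ answers are consistent with a $k$-junta. A one-sided tester therefore needs more than $k$ queries whenever an $\epsilon$-far function exists. Thus Blais's algorithm is nearly optimal among one-sided testers for *every* nontrivial product distribution. At $p=1/k$, allowing two-sided error lowers the complexity from $\tilde\Theta(k)$ to $O(1)$.

### 1.3 Our techniques

Discarding a coordinate of low activity changes a function very little. A function that is far from every $k$-junta must then have many more than $k$ relevant coordinates, and the excess can be seen in a random sample $R$ of the coordinates. Subsampling was used for approximate counting in [12]. Three further ideas are needed to make it save queries.

First, the coordinates of $R$ rarely take unusual values, so we tilt the distribution in their favor. Reverse hypercontractivity [10], whose constants do not depend on the bias, shows that tilting increases their influence by nearly the expected amount.

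Second, the search in [2] finds one relevant part per successful round, and so it may spend $t/\tau$ queries on $t$ parts of influence $\tau$. We find many parts from a single input. The analysis bounds total influence in terms of the noise rate at which an individual input becomes unstable.

Third, the function may have no individually detectable coordinates. We handle this case by fixing the set of positions in which two inputs may differ and repeatedly redrawing the inputs.

The lower bound uses one construction for each term of $\Phi_\epsilon$. The first extends the random-function argument of [8]. The second combines addressing functions, as in [12], with the moment matching used for support size estimation [11, 15].

## 2. PRELIMINARIES

We consider functions $f:\mathcal X_1\times\dots\times\mathcal X_n\to\mathcal Y$ on finite sets, where $\mu_i$ has support $\mathcal X_i$. The input $y_Sx_{\bar S}$ agrees with $y$ on $S$ and with $x$ elsewhere. We write $p(S)=\sum_{i\in S}p_i$, and likewise for other sequences.

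### 2.1 Juntas and influence

A function is *$\epsilon$-far* from being a $k$-junta if it disagrees with each $k$-junta with probability at least $\epsilon$ under $\Omega$. An *$\epsilon$-tester* accepts $k$-juntas and rejects $\epsilon$-far functions, each with probability at least $2/3$.

The *influence* of $S$ is $\mathrm{Inf}_f(S)=\Pr_{x,y\sim\Omega}[f(x)\ne f(y_Sx_{\bar S})]$. Identifying the values of $f$ with orthonormal vectors gives the Efron–Stein decomposition $f=\sum_Tf^T$.

**PROPOSITION 2.1** ([2, Propositions 2.3 and 2.9]). *We have $\mathrm{Inf}_f(S)=\sum_{T:T\cap S\neq\emptyset}\|f^T\|_2^2$, so influence is monotone and subadditive. If $f$ is $\epsilon$-far from being a $k$-junta, then $\mathrm{Inf}_f([n]\setminus J)\ge\epsilon$ whenever $|J|\le k$.*

Conversely, if $\mathrm{Inf}_f([n]\setminus J)\ge2\epsilon$ whenever $|J|\le k$, then $f$ is $\epsilon$-far, by the triangle inequality.

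Let $v_i=\Pr[x_i\ne y_i]=1-\sum_a\mu_i(a)^2$. Then $p_i\le v_i\le2p_i$, and in particular
$$\mathrm{Inf}_f(i)\le2p_i.\tag{1}$$

### 2.2 Reverse hypercontractivity

Let $T_\eta\Gamma(z)$ be the expected value of $\Gamma$ when each coordinate of $z$ is independently kept with probability $\eta$ and otherwise resampled. Write $\|\Gamma\|_r=(\mathbf E\,\Gamma^r)^{1/r}$.

**THEOREM 2.2** (Mossel, Oleszkiewicz, and Sen [10, Corollary 1.11]). *On any finite product space, if $\Gamma>0$, $r'<r<1$, and $\eta\le(1-r)/(1-r')$, then $\|T_\eta\Gamma\|_{r'}\ge\|\Gamma\|_r$.*

The inequality extends to nonnegative $\Gamma$ by continuity.

### 2.3 Windows

**PROPOSITION 2.3.** *Let $0<\alpha\le1$ and $\Phi=\Phi_\alpha$.*

1. *If $[1,g]$ is $\alpha$-heavy, then $k/g\le\Phi$.*
2. *If $c\le k$ and $cp_{k+c}\ge2\alpha$, then $cp_c\le2\Phi$.*
3. *$kp_{2k}\le2\Phi$.*

PROOF. The first claim follows from the second term of $\Phi$. In the second claim, the window $[\lceil c/2\rceil,c]$ is $\alpha$-heavy, and we use the first term. For the third, either $kp_{2k}<2\alpha\le2\Phi$, or the second claim applies with $c=k$. □

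## 3. MAIN RESULT

### 3.1 The algorithm

Set $\alpha=\epsilon/300$ and $\Phi=\Phi_\alpha$. Let $g$ be the least integer such that the window $[1,g]$ is $\alpha$-heavy, and let $\ell=\lfloor\log_2(k/g)\rfloor+1$. If there is no such $g$, let $\ell=1$. By Proposition 2.3, $\ell\le\log_2(2\Phi)$. Define
$$\kappa=\frac\alpha\ell,\qquad\sigma=\frac{\epsilon}{1000k},\qquad\delta=\frac{\epsilon}{10^5\Phi},\qquad\tau=\frac{\epsilon^2}{10^{11}\ell^2\Phi}.$$

**Counting.** For $|U|>k$, write $m(U)=\min\{k,|U|-k\}$. A *census* is a triple $(U,\gamma,\rho)$ with $U\subseteq[n]$, $0<\gamma\le m(U)$, and $1/k\le\rho\le1$. Here $\gamma$ is the excess to be detected and $\rho$ is the sampling rate. We say that $f$ *overflows* the census if at least $k+\gamma$ coordinates $i\in U$ satisfy
$$\mathrm{Inf}_f(i)\ge\tau\max\{p_i,\rho\}.\tag{2}$$
The subroutine COUNT, given in Section 5.3, detects overflow.

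A *scale* is a number $h\in\{g,2g,4g,\dots\}$ with $h\le k$ for which
$$U_h=\{i:p_i\ge\kappa/(4h)\}$$
has at least $k+h$ elements. There are at most $\ell$ scales, and none if $g$ does not exist. Let $\rho_h=\min\{1,\,1000\,\ell\,m(U_h)/h^2\}$. The list $\mathcal C$ consists of $(U_h,h/2,\rho_h)$ for each scale $h$, together with $([n],k,\min\{1,1000/k\})$.

**Probing.** Let $B=\{i>2k:p_i>0\}$. Define a random triple $(x,y,D)$ as follows. Draw $x,y\sim\Omega$ independently, and put each $i\in B$ with $x_i\ne y_i$ into $D$ independently with probability $\delta$.

To *probe* a set $D$, draw $(x,y)$ from its conditional distribution given $D$, and choose a uniformly random subset $D'\subseteq D$. The probe *succeeds* if $f(x)\ne f(y_{D'}x_{\overline{D'}})$. Let $\pi(D)$ be the probability of success.

> **SAMPLEDJUNTATEST**$(f,\Omega,k,\epsilon)$
>
> 1. Let $Z=\{i:p_i<\sigma\}$. Repeat $\lceil12/\epsilon\rceil$ times: draw $x,y\sim\Omega$ and **reject** if $f(x)\ne f(y_Zx_{\bar Z})$.
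> 2. Repeat $\lceil1000/\epsilon\rceil$ times: draw $D$, probe it $\lceil100/(\delta\epsilon)\rceil$ times, and **reject** if a probe succeeds.
> 3. Run COUNT on each census in $\mathcal C$, and **reject** if any run rejects.
> 4. **Accept**.

*Figure 1: The junta tester for the distribution $\Omega$.*

### 3.2 Main lemma

The main lemma says that every far function is exposed by one of the first three steps. Let
$$L=\{i\in B:\mathrm{Inf}_f(i)\le\delta p_i\}.$$

**LEMMA 3.1.** *If $f$ is $\epsilon$-far from being a $k$-junta, then $\mathrm{Inf}_f(Z)\ge\epsilon/4$, or $\mathrm{Inf}_f(L)\ge\epsilon/4$, or $f$ overflows a census in $\mathcal C$.*

We prove it in Section 4. The guarantees for the subroutines are proved in Section 5.

**LEMMA 3.2.** *Given a census $(U,\gamma,\rho)$, let $N=\rho k$ and $\beta=8(1-\rho)m(U)/(\rho\gamma^2)$. COUNT makes $O\big(N\log(2N)+\tau^{-1}\log^4(2N/\tau)\big)$ queries. It rejects a $k$-junta with probability at most $\beta$. It rejects a function that overflows the census with probability at least $0.96-\beta$.*

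**LEMMA 3.3.** *With probability at least $\mathrm{Inf}_f(L)/72$ over $D$, we have $\pi(D)\ge\delta\,\mathrm{Inf}_f(L)/4$.*

### 3.3 Proof of Theorem 1.1

PROOF. *Query complexity.* Steps 1 and 2 make $O(\Phi/\epsilon^3)$ queries.

For a scale $h$, let $m=m(U_h)$ and $G=\min\{m,4h\ell\}$. The window $[m-G+1,m]$ is $\alpha$-heavy. If $G=m$, this holds because $m\ge h\ge g$. Otherwise it holds because each of the $4h\ell$ activities in its sum is at least $\kappa/(4h)$. Hence
$$\Phi\ge k\min\{1,m/(4h\ell)^2\},$$
and so $\rho_hk\le16000\,\ell^3\Phi$. The remaining census has $N\le1000$. By Lemma 3.2, each of the at most $\ell+1$ runs of COUNT makes $O(\epsilon^{-2}\Phi\log^6(2\Phi/\epsilon))$ queries.

*Completeness.* Let $f$ be a $k$-junta. By (1), $\mathrm{Inf}_f(Z)\le2\sigma k=\epsilon/500$, so Step 1 rejects with probability at most $0.03$. A probe can succeed only if $D$ contains a relevant coordinate. This has probability at most $2\delta kp_{2k}\le4\delta\Phi$, so Step 2 rejects with probability at most $0.05$. Each scale has $\beta\le0.032/\ell$, and the remaining census has $\beta\le0.008$. The total probability of rejection is at most $0.12$.

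*Soundness.* Let $f$ be $\epsilon$-far, and consider the three cases of Lemma 3.1. In the first, Step 1 rejects with probability at least $1-e^{-3}$. In the second, Lemma 3.3 gives $\pi(D)\ge\delta\epsilon/16$ with probability at least $\epsilon/288$, so Step 2 rejects with probability at least $1-e^{-3}-e^{-6}$. In the third, Step 3 rejects with probability at least $0.92$. □

## 4. PROOF OF THE MAIN LEMMA

### 4.1 Overview of the proof

Let $\theta_1\ge\theta_2\ge\cdots$ be the influences of the coordinates in sorted order, and let $J_j$ be the set of the $j$ most influential coordinates. Some member of $J_j$ has index at least $j$, so (1) gives
$$\theta_j\le2p_j.\tag{3}$$

We divide the proof according to the *surplus* $\sum_{j=1}^k\theta_{k+j}$. When it is small, the distance of $f$ from juntas comes from very many weak coordinates. When it is large, we find a scale at which $f$ overflows. Propositions 4.1 and 4.2 together prove Lemma 3.1.

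### 4.2 Small surplus

**PROPOSITION 4.1.** *If $f$ is $\epsilon$-far from being a $k$-junta and its surplus is less than $21\alpha$, then the conclusion of Lemma 3.1 holds.*

PROOF. Let $H=\{i>2k:p_i\ge\sigma,\ \mathrm{Inf}_f(i)>\delta p_i\}$ and $\rho=\min\{1,1000/k\}$. Each $i\in H$ has $\max\{p_i,\rho\}\le10^6p_i/\epsilon$, and therefore satisfies (2). So if $|H|\ge2k$, then $f$ overflows $([n],k,\rho)$.

Suppose that $|H|<2k$, and let $E=[n]\setminus J_{2k}$. By Proposition 2.1, $\mathrm{Inf}_f(E)\ge\epsilon-21\alpha$. Each coordinate of $E$ has influence at most $\theta_{2k}\le21\alpha/k$. Since $[n]=[2k]\cup H\cup Z\cup L$, subadditivity gives
$$\mathrm{Inf}_f(Z)+\mathrm{Inf}_f(L)\ge\epsilon-21\alpha-4k\cdot\frac{21\alpha}k\ge\frac\epsilon2.\qquad\square$$

### 4.3 Large surplus

**PROPOSITION 4.2.** *If the surplus is at least $21\alpha$, then $f$ overflows $(U_h,h/2,\rho_h)$ for some scale $h$.*

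PROOF. By (3), the window $[1,k]$ is $\alpha$-heavy, so $g$ exists. Call $j\in[g,k]$ *good* if $\theta_{k+j}\ge\kappa/j$. The indices $j<g$ contribute at most $2\alpha$ to the surplus, by (3). The other indices that are not good contribute at most $\kappa\sum_{j=g}^k1/j\le\kappa\ell=\alpha$. So the good indices contribute at least $18\alpha$.

Let $b$ be the largest good index, and let $c=\lceil b/4\rceil$. Every coordinate of $J_{k+b}$ has influence at least $\kappa/b$. We claim that at least $k+b/2$ of them satisfy
$$\mathrm{Inf}_f(i)\ge\frac{\kappa p_i}{8\Phi}.\tag{4}$$

*Case 1: $cp_{k+c}\ge2\alpha$.* By Proposition 2.3, each $i\ge c$ has $p_i\le2\Phi/c\le8\Phi/b$. So (4) fails for at most $c-1<b/4$ members of $J_{k+b}$.

*Case 2: $cp_{k+c}<2\alpha$.* Now $p_{k+c}<8\alpha/b$. The good indices with $\theta_{k+j}\le2p_{k+c}$ contribute at most $16\alpha$ to the surplus. Hence the good indices with $\theta_{k+j}>2p_{k+c}$ contribute at least $2\alpha$. Let $a$ be the least of the latter. By (3), they are all smaller than $c$, and the window $[a,c]$ is $\alpha$-heavy. It follows that $ap_c\le\Phi$.

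By (1), $J_{k+a}\subseteq[k+c-1]$. Remove from $J_{k+b}$ the coordinates in $[c-1]$ and those in $[k+c-1]\setminus J_{k+a}$. This removes at most $2(c-1)<b/2$ coordinates. Each remaining coordinate $i$ is of one of two kinds:

- $i\in J_{k+a}$ and $i\ge c$, in which case $\mathrm{Inf}_f(i)\ge\kappa/a\ge\kappa p_i/\Phi$;
- $i\ge k+c$, in which case $p_i<8\alpha/b\le8\Phi/b$.

Both kinds satisfy (4), which proves the claim.

Choose $h\in\{g,2g,4g,\dots\}$ with $h\le b<2h$. Each $i\in J_{k+b}$ has influence at least $\kappa/(2h)$, and so lies in $U_h$ by (1). Thus $h$ is a scale. Since $h\rho_h\le1000\ell k/g\le1000\ell\Phi$, each such $i$ also has
$$\mathrm{Inf}_f(i)\ge\frac{\kappa\rho_h}{2000\,\ell\,\Phi}\ge\tau\rho_h.$$
Together with (4), this gives at least $k+h/2$ coordinates of $U_h$ that satisfy (2). □

## 5. ANALYSIS OF THE SUBROUTINES

### 5.1 Finding many relevant parts

In this subsection the distribution is an arbitrary product distribution, and $I_1,\dots,I_s$ are disjoint sets of coordinates, called *parts*. Suppose that two inputs have different values and differ only inside certain parts. Then a binary search over their hybrids uses at most $\lceil\log_2s\rceil$ queries and finds one of these parts that contains a relevant coordinate [4, 2].

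> **HARVEST**$(f,t,\tau')$
>
> 1. Let $S$ be the set of all $s$ parts.
> 2. In each of $\lceil256\ln(100t)/\tau'\rceil$ phases, draw a random input $x$. For each power of two $d\le4s$, starting from $d=1$, set the credit to 16 and repeat while the credit is positive:
>    - Subtract 1 from the credit. Form $z$ from $x$ by resampling each part in $S$ independently with probability $1/d$.
>    - If $f(z)\ne f(x)$, find a relevant part by binary search, remove it from $S$, and add 16 to the credit.
>    - If $t$ parts have been removed in total, stop and report **success**.
> 3. Report **failure**.

*Figure 2: The search for $t$ relevant parts.*

**PROPOSITION 5.1.** *For $0<\tau'\le1$, HARVEST makes $O\big((t+\log(2t)/\tau')\log(2s)\big)$ queries. It succeeds only if $t$ parts contain relevant coordinates. If $t$ parts each have influence at least $\tau'$, it succeeds with probability at least $0.99$.*

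To prove this, fix $S$. Let $N_a(x)$ be the probability that $f$ changes when each part in $S$ is resampled independently with probability $a$, starting from $x$. Let $Y(x)$ be the largest $d\in\{1,2,4,\dots\}$ with $N_{1/d}(x)\ge1/4$, or $0$ if there is none. Since $N_a(x)\le as$, we have $Y(x)\le4s$.

The next inequality applies a discrete form of the standard reverse Poincaré argument, at a noise rate chosen separately for each input.

**LEMMA 5.2.** *For every $A\subseteq S$, we have $\sum_{I\in A}\mathrm{Inf}_f(I)\le2\,\mathbf E_x\big[\min\{8Y(x),|A|\}\big]$.*

PROOF. Treat each part as a single coordinate. Call a value of the part $I$ *bad for $x$* if the input $x'$ obtained by substituting it into $x$ has $f(x')\ne f(x)$ and $Y(x')\le Y(x)$. Let $b_I(x)$ be the probability that a random value of $I$ is bad for $x$. When $x'$ is obtained by resampling $I$, the pair $(x,x')$ is exchangeable. Hence $\mathrm{Inf}_f(I)\le2\,\mathbf E\,b_I(x)$. Since $b_I\le1$, it suffices to show that $\sum_{I\in S}b_I(x)\le8Y(x)$.

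Suppose that $Y(x)=0$. Resampling all of $S$ gives the same distribution from $x$ as from $x'$. If there were a bad value, then $f$ would take each of the two values $f(x)$ and $f(x')$ with probability more than $3/4$ under this distribution. So there are no bad values.

Otherwise let $a=1/(2Y(x))\le1/2$. Obtain $z$ from $x$ by resampling at rate $a$, and let $\psi=\mathbf 1[f(z)=f(x)]$. Then $\mathbf E\psi>3/4$. If $w$ is a bad value of $I$, with corresponding input $x'$, then
$$\tfrac14>N_a(x')\ge(1-a)\,\mathbf E[\psi\mid z_I=w].$$
Thus $\mathbf E[\psi\mid z_I=w]<1/2$. Since $z_I$ is bad with probability at least $a\,b_I(x)$,
$$\frac a{16}\sum_{I\in S}b_I(x)\le\sum_{I\in S}\mathrm{Var}\big(\mathbf E[\psi\mid z_I]\big)\le\mathrm{Var}\,\psi\le\frac14.$$
The middle inequality holds because the $z_I$ are independent. Therefore $\sum_Ib_I(x)\le4/a=8Y(x)$. □

PROOF OF PROPOSITION 5.1. Each phase receives $O(\log(2s))$ initial credit, and each removal leads to $O(\log(2s))$ further queries. This gives the query bound. Only relevant parts are ever removed.

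For the last claim, consider a phase that begins with the set $S$ and with $u>0$ removals still needed. Define $Y$ with respect to this $S$, and fix $x$ with $d=Y(x)\ge1$. As long as the phase has removed fewer than $d/8$ parts, a trial at rate $1/d$ changes $f$ with probability at least $1/4-(d/8)/d=1/8$.

During such trials $(15/16)^{\text{credit}}$ is a supermartingale, because $(15/16)^{16}\le1/2$ and $\frac{16}{15}\big(\frac78+\frac1{16}\big)=1$. So the credit runs out during these trials with probability at most $1/2$. With probability at least $1/2$, the phase therefore removes at least $\min\{Y(x)/8,u\}$ parts.

At least $u$ parts in $S$ have influence at least $\tau'$. By Lemma 5.2, the expected number of removals in the phase is at least
$$\tfrac1{128}\,\mathbf E\min\{8Y,u\}\ge u\tau'/256.$$
The expected number of removals still needed thus shrinks by a factor $1-\tau'/256$ in each phase. At the end it is at most $1/100$. □

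### 5.2 Tilting the distribution

Fix a census $(U,\gamma,\rho)$ and an integer $\nu\ge1+\ln(2/\tau)$. Let $\eta=1/(\nu(\nu+1))$. Choose a most likely value of each coordinate, and call its other values *unusual*.

We couple a random set $R$ with an input $z\sim\Omega$. Let $u_1,\dots,u_n$ be independent and uniform in $[0,1]$, and put $R=\{i\in U:u_i\le\rho\}$. If $u_i\le p_i$, draw $z_i$ from $\mu_i$ conditioned on being unusual. Otherwise let $z_i$ be the most likely value. The *tilted distribution* $\Omega^R$ is the product of the measures
$$\mu_i^R=(1-\eta)\,\mu_i+\eta\cdot\mathrm{Law}(z_i\mid R).$$
Each $\mu_i^R$ depends only on whether $i\in R$. We write $\mathrm{Inf}^R_f$ for influence under $\Omega^R$.

**PROPOSITION 5.3.** *If $i\in U$ satisfies (2), then $\Pr\big[\mathrm{Inf}^R_f(i)<\eta\tau/10\ \big|\ i\in R\big]\le e^{-\nu}$.*

PROOF. Let
$$\Gamma(x)=\frac1{2p_i}\Pr_{a,b\sim\mu_i}\big[f(x^{i\to a})\ne f(x^{i\to b})\big],$$
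where $x^{i\to a}$ is $x$ with coordinate $i$ set to $a$. This function takes values in $[0,1]$ and does not depend on $x_i$. Its mean is $\bar\Gamma=\mathrm{Inf}_f(i)/(2p_i)\ge\tau/2$. By Theorem 2.2,
$$\|T_\eta\Gamma\|_{-\nu}\ge\|\Gamma\|_{1-1/\nu}\ge\bar\Gamma^{\,\nu/(\nu-1)}\ge\bar\Gamma/e.$$

Let $\Gamma_R=\mathbf E_{\Omega^R}\Gamma=\mathbf E[T_\eta\Gamma(z)\mid R]$. Jensen's inequality gives $\mathbf E\,\Gamma_R^{-\nu}\le(e/\bar\Gamma)^\nu$. By Markov's inequality, $\Gamma_R\ge\bar\Gamma/e^2$ except with probability $e^{-\nu}$. Moreover, $\Gamma_R$ is independent of the event $i\in R$.

Suppose that $i\in R$. Then $\mu_i^R(a)\ge\eta\,\mu_i(a)/\max\{p_i,\rho\}$ for unusual $a$, and $\mu_i^R(b)\ge(1-\eta)\mu_i(b)$ for all $b$. Among two distinct values, at least one is unusual. So when $\Gamma_R\ge\bar\Gamma/e^2$,
$$\mathrm{Inf}^R_f(i)\ge\frac{\eta(1-\eta)}{\max\{p_i,\rho\}}\cdot2p_i\Gamma_R\ge\frac{\eta(1-\eta)\tau}{e^2}\ge\frac{\eta\tau}{10},$$
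where the last step uses $\eta\le1/6$. □

### 5.3 Proof of Lemma 3.2

Write $m=m(U)$ and $N=\rho k$, and take $\nu=1+\lceil\ln(200N/\tau)\rceil$.

> **COUNT**$(f,U,\gamma,\rho)$
>
> 1. Put each $i\in U$ into $R$ independently with probability $\rho$.
> 2. Let $t=\rho(k+\gamma/2)$ if $|U|\ge2k$, and $t=|R|-\rho(m-\gamma/2)$ otherwise.
> 3. If $t<0$, **reject**. If $t>200N$, **accept**.
> 4. Assign each coordinate of $R$ independently and uniformly to one of $s=\lceil200N^2\rceil$ parts.
> 5. Run HARVEST$(f,\lfloor t\rfloor+1,\eta\tau/10)$ under $\Omega^R$. **Reject** if it succeeds, and **accept** otherwise.

*Figure 3: The counting subroutine.*

When $|U|<2k$, the threshold in effect counts the irrelevant coordinates, which gives a smaller variance.

PROOF. The query bound follows from Proposition 5.1 and Step 3.

Let $J\subseteq U$ have $k\le|J|\le k+m$, and let $X_J=|J\cap R|-t$. In both cases of Step 2,
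$$\mathbf E X_J=\rho(|J|-k-\gamma/2).$$
The variance of $X_J$ is $\rho(1-\rho)|J|$ in the first case and $\rho(1-\rho)|U\setminus J|$ in the second. Both are at most $2\rho(1-\rho)m$. By Chebyshev's inequality, $X_J$ deviates from its mean by $\rho\gamma/2$ or more with probability at most $\beta$.

If $f$ is a $k$-junta, take $J$ of size $k$ containing all the relevant coordinates in $U$. Rejection requires $X_J>0$, which has probability at most $\beta$.

If $f$ overflows the census, let $J$ consist of $k+\lceil\gamma\rceil\le2k$ coordinates of $U$ that satisfy (2). Then $X_J>0$ except with probability $\beta$. Each of the following events has probability at most $0.01$:

- $t>200N$. This can happen only in the second case of Step 2, where $t\le|R|$ and $\mathbf E|R|\le2N$.
- Two coordinates of $J\cap R$ share a part. The expected number of such pairs is at most $2N^2/s$.
- Some $i\in J\cap R$ has $\mathrm{Inf}^R_f(i)<\eta\tau/10$. By Proposition 5.3, the expected number of such coordinates is at most $2Ne^{-\nu}$.

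Outside these events, either $t<0$, or at least $\lfloor t\rfloor+1$ parts have influence at least $\eta\tau/10$ under $\Omega^R$. COUNT then rejects with probability at least $0.99$. □

### 5.4 Proof of Lemma 3.3

PROOF. For $\omega=(x,y)$, define $\varphi_\omega:\{0,1\}^n\to\mathcal Y$ by $\varphi_\omega(\mathbf 1_S)=f(y_Sx_{\bar S})$. We measure its influences under the uniform distribution. Given $D$, the law of $\omega$ is unchanged by swapping $x_i$ with $y_i$ on any set of coordinates. Hence
$$\pi(D)=\mathbf E[\mathrm{Inf}_{\varphi_\omega}(D)\mid D].$$
Similarly, for a fixed set $S$, the quantity $\mathbf E\,\mathrm{Inf}_{\varphi_\omega}(S)$ is the average of $\mathrm{Inf}_f(S')$ over $S'\subseteq S$. By subadditivity this is at least $\mathrm{Inf}_f(S)/2$, with equality when $|S|=1$.

For $i\in L$, let $\lambda_i(\omega)$ be the sum of $\|\varphi_\omega^T\|_2^2$ over the sets $T$ for which $i$ is the least element of $T\cap L$. Then $\sum_i\lambda_i=\mathrm{Inf}_{\varphi_\omega}(L)\le1$, and $\lambda_i=0$ when $x_i=y_i$. Put $w_i=\mathbf E\lambda_i$, $W=\sum_{i\in L}w_i$, and $d_i=\Pr[i\in D]=\delta v_i$. We have
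$$W\ge\mathrm{Inf}_f(L)/2,\qquad w_i\le\mathrm{Inf}_f(i)/2\le d_i.$$

Let $V(D)=\mathbf E\big[\sum_{i\in D\cap L}\lambda_i\,\big|\,D\big]$. Proposition 2.1 gives $\pi(D)\ge V(D)$, and $\mathbf EV=\delta W$. Let $\psi(D)$ be the indicator of $V(D)\ge\delta W/2$, and let $P=\mathbf E\psi$. It suffices to prove that $P\ge W/36$. Since $\mathbf E[V\psi]\ge\delta W/2$,
$$\frac W2\le\mathbf E_\omega\sum_{i\in L}\lambda_i(\omega)\;\mathbf E[\psi\mid\omega,\ i\in D],\tag{5}$$
where terms with $x_i=y_i$ are zero.

Expand $\psi=\sum_{S\subseteq B}\hat\psi(S)\prod_{j\in S}\chi_j$ in the orthonormal basis generated by
$$\chi_j=\frac{\mathbf 1[j\in D]-d_j}{\sqrt{d_j(1-d_j)}}.$$
Then $\sum_S\hat\psi(S)^2=P$. The variables $\zeta_j=\mathbf E[\chi_j\mid\omega]$ are independent, with mean $0$ and variance $\delta(1-v_j)/(1-d_j)\le\delta$.

Given $\omega$, the $\chi_j$ are independent. If $x_i\ne y_i$, conditioning further on $i\in D$ raises the mean of $\chi_i$ by $(1-\delta)/\sqrt{d_i(1-d_i)}\le1/\sqrt{d_i}$. Therefore
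$$\mathbf E[\psi\mid\omega,\ i\in D]\le\mathbf E[\psi\mid\omega]+\frac{|\hat\psi(\{i\})|}{\sqrt{d_i}}+\frac{|K_i|}{\sqrt{d_i}},\qquad\text{where }K_i=\sum_{S\ni i,\ |S|\ge2}\hat\psi(S)\prod_{j\in S\setminus\{i\}}\zeta_j.$$

We substitute the three terms into (5). The first contributes at most $P$, because $\sum_i\lambda_i\le1$. By Cauchy–Schwarz, the second contributes at most $\big(P\sum_iw_i^2/d_i\big)^{1/2}\le\sqrt{PW}$. For the third, note that $K_i$ is independent of $(x_i,y_i)$, so
$$\sum_{i\in L}\frac{\mathbf E\big[\mathbf 1[x_i\ne y_i]\,K_i^2\big]}{d_i}\le\sum_{|S|\ge2}|S|\,\delta^{|S|-2}\,\hat\psi(S)^2\le2P.$$
Since $\mathbf E\sum_i\lambda_i^2\le W$, Cauchy–Schwarz bounds the third contribution by $\sqrt{2PW}$. Altogether
$$W/2\le P+(1+\sqrt2)\sqrt{PW},$$
which is false if $P<W/36$. □

## 6. THE LOWER BOUND

For each $i$, choose $\xi_i:\mathcal X_i\to\{0,1\}$ such that $r_i=\Pr[\xi_i=1]$ lies in $[p_i/3,1/2]$. If $p_i\le1/2$, the indicator of the unusual values will do. Otherwise every atom has mass less than $1/2$, and a greedy choice gives a set of mass in $[1/3,2/3]$. We take this set or its complement.

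All our functions depend on $x$ only through the bits $\xi_i(x_i)$. Resampling a set $U$ changes the parity $\bigoplus_{i\in U}\xi_i$ with probability
$$\frac12\Big(1-\prod_{i\in U}(1-2r_i)^2\Big)\ge\frac{1-e^{-4p(U)/3}}2\ge\frac{\min\{1,p(U)\}}3.\tag{6}$$

### 6.1 The cost of counting

**PROPOSITION 6.1.** *Let $[a,b]$ be $\epsilon$-heavy, and let $G=b-a+1$. Every $q$-query $(\epsilon/256)$-tester for boolean $k$-juntas satisfies $q+1\ge c_\epsilon\,k\min\{1,b/G^2\}$.*

PROOF. Since $kb/G^2\le(k/G)^2$, we may assume that $k/G$ exceeds any given constant depending on $\epsilon$.

Choose a uniformly random set $T\subseteq[k+b]$, of size $k$ in the *yes* case and $k+G$ in the *no* case. Let $f=F(\xi_T)$, where $F:\{0,1\}^T\to\{0,1\}$ is uniformly random. In the yes case, $f$ is a $k$-junta.

*The no case is far.* Any $G$ coordinates of $[k+b]$ have total activity at least $\epsilon$. By averaging, $r(T)\ge\epsilon k/(3G)$. We may therefore assume that $7r(T)e^{-r(T)}\le\epsilon/600$.

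For $i\in T$, let $Q_i$ be the probability over $x$ that flipping $\xi_i$ changes $F$. As a function of the random $F$, this is a weighted average of independent fair bits, with weights at most $e^{1/2-r(T)}$. Call $i$ *weak* if $Q_i<1/4$. By Chebyshev's inequality, $i$ is weak with probability at most $7e^{-r(T)}$. With probability at least $0.99$, the weak coordinates thus have total $r$-mass at most $\epsilon/6$. Assume that they do.

Let $|J|\le k$. The coordinates of $T\setminus J$ that are not weak have $r$-mass at least $\epsilon/3-\epsilon/6=\epsilon/6$. Resampling coordinate $i$ flips $\xi_i$ with probability $s_i=2r_i(1-r_i)\ge r_i$. If one of these coordinates has $s_i\ge\epsilon/16$, its influence is at least $\epsilon/64$. Otherwise some set $U$ of them has $\epsilon/16\le s(U)\le\epsilon/8$. Counting only the outcomes in which exactly one bit flips,
$$\mathrm{Inf}_f(U)\ge\sum_{i\in U}s_i\big(\tfrac14-s(U)\big)\ge\frac\epsilon{128}.$$
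So $f$ is $(\epsilon/256)$-far from being a $k$-junta.

*The cases are hard to distinguish.* We may assume that $1\le q\le k/100$. We simulate the tester by inspecting individual coordinates for membership in $T$.

Maintain a decision tree that reads bits $\xi_i$ with $i$ known to be in $T$. Each leaf stores an earlier query and its answer. Initially there is one leaf, holding the first query and a random answer. Send each later query to its leaf. Inspect the coordinates of $[k+b]$ on which its bits differ from those of the stored query, stopping as soon as one is found to be in $T$. If none is, return the stored answer. Otherwise the new query differs on $T$ from every stored query, so return a fresh random bit and split the leaf.

This simulation is exact, and it discovers fewer than $q$ members of $T$. New inspections are draws without replacement. Hence it discovers at most $qb/k$ nonmembers in expectation. Abort and reject once this number exceeds $50qb/k\le b/2$, which happens with probability at most $0.02$. There are now at most $52q$ new inspections. The acceptance probabilities in the two cases differ by at least $0.3$.

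Suppose that $u$ nonmembers and $v$ members have been seen. The next inspection finds a nonmember with probability
$$P_{\rm yes}=\frac{b-u}{k+b-u-v}\qquad\text{or}\qquad P_{\rm no}=\frac{b-G-u}{k+b-u-v}.$$
The Kullback–Leibler divergence of the no outcome from the yes outcome is at most
$$\frac{(P_{\rm no}-P_{\rm yes})^2}{P_{\rm yes}(1-P_{\rm yes})}=\frac{G^2}{(b-u)(k-v)}\le\frac{4G^2}{bk}.$$
The chain rule and Pinsker's inequality give $0.09\le104\,qG^2/(bk)$. □

### 6.2 The cost of detecting a coordinate

We need two distributions with matching moments. The construction is in Appendix A.1.

**PROPOSITION 6.2.** *For every $d\ge1$ there are random variables $X_{\rm yes}\in[0,d^4]$ and $X_{\rm no}\in[1,d^4]$ whose moments of order less than $d$ agree, and such that $\Pr[X_{\rm yes}=0]\ge2/5$.*

**PROPOSITION 6.3.** *Let $[a,b]$ be $\epsilon$-heavy. Suppose that $A=ap_b$ exceeds a sufficiently large absolute constant and that $b\le aA$. Then every $(\epsilon/48)$-tester for boolean $k$-juntas makes $\Omega(A/\log^4A)$ queries.*

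PROOF. Let $w=\lceil1/p_b\rceil$, so that $A/2\le a/w\le b/w\le A^2$. Let $a'=\lfloor a/8\rfloor$ and $b'=\lfloor b/8\rfloor$.

Form $\lfloor b/w\rfloor$ disjoint blocks of size $w$ inside $[b]$. Designate $\lceil4\ln(100A^2)\rceil$ of them as *control blocks*, and the other $K\le A^2$ as *data blocks*. For large $A$, there are at most $a/32$ control coordinates, and $Kw\ge b/2$. The other coordinates of $[k+b']$ are *padding*.

The *address* $z=z(x)$ is the list of the parities of the bits $\xi_i$ in the control blocks. Each block has activity at least $1$, so its parity takes each value with probability at most $(1+e^{-2/3})/2\le e^{-1/4}$. Every address therefore has probability at most $1/(100A^2)$.

Let $A_0=\lfloor a/(32w)\rfloor=\Theta(A)$ and $d=\lceil\log_2(100A^2)\rceil$. Give each data block an independent *rate*, distributed as $X_{\rm yes}/A_0$ in the yes case and $X_{\rm no}/A_0$ in the no case. The rates are at most $1$ for large $A$. For each address $z$, form a set $S_z$ of data blocks by including each block independently with probability equal to its rate. Let $f(x)$ be the parity of the bits $\xi_i$ over the padding and the blocks in $S_{z(x)}$.

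*The yes case is a junta.* With probability at least $0.99$, at least $K/4$ data blocks have rate zero. Then at least $b/8\ge b'$ coordinates of $[k+b']$ are irrelevant, and $f$ is a $k$-junta.

*The no case is far.* All rates are at least $1/A_0$, so each $S_z$ meets a given collection of $A_0$ data blocks with probability at least $1-1/e$. By Hoeffding's inequality, the addresses for which this happens have total mass at least $1/2$, except with probability $e^{-3A^2}$. There are at most $2^{A^2}$ collections. So with probability at least $0.99$, this holds for all of them.

The function $u\mapsto\mathbf E_z\min\{1,\sum_{j\in S_z}u_j\}$ is concave and nondecreasing on $[0,1]^K$. The vertices of the polytope $\{u\in[0,1]^K:\sum_ju_j=A_0\}$ are the indicators of the collections above. Hence
$$\mathbf E_z\min\Big\{1,\sum_{j\in S_z}u_j\Big\}\ge\frac12\qquad\text{whenever }u\in[0,1]^K\text{ and }\sum_ju_j\ge A_0.\tag{7}$$

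A set $J$ of size at most $k$ omits at least $b'$ coordinates of $[k+b']$. Suppose first that it omits a set $U$ of at least $a/32$ data coordinates. Let $u_j$ be the fraction of block $j$ that lies in $U$. The coordinates of $U$ in block $j$ have activity at least $u_j$, and $\sum_ju_j\ge A_0$. By (6) and (7), $\mathrm{Inf}_f(U)\ge1/6$.

Otherwise $J$ omits at least $b'-a/16\ge b'-a'+1$ padding coordinates. Their activity is at least
$$p_{k+a'}+\dots+p_{k+b'}\ge\frac18\sum_{j=a}^bp_{k+\lfloor j/8\rfloor}\ge\frac\epsilon8.$$
By (6), their influence is at least $\epsilon/24$. It follows that $f$ is $(\epsilon/48)$-far from being a $k$-junta.

*The cases are hard to distinguish.* Let $q\le A_0/(4d^4)$. Reveal $S_z$ whenever the tester queries a new address $z$. The tester's view is then determined by its own randomness and by $q$ sets that are independent and identically distributed given the rates.

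A block of rate $\lambda$ has any given membership pattern with $j$ ones with probability $\lambda^j(1-\lambda)^{q-j}$. Expand these polynomials, average over $\lambda$, and sum over patterns. The $\ell_1$ distance between the two laws of the pattern is at most
$$\sum_{r\ge d}\binom qr2^r\Big(\frac{d^4}{A_0}\Big)^r\le\sum_{r\ge d}2^{-r}=2^{1-d}.$$
The blocks are independent, so the two views have total variation distance at most $K2^{-d}\le0.01$. No $q$-query tester can be correct in both cases. □

### 6.3 Proof of Theorem 1.2

PROOF. If no window is $\epsilon$-heavy, the bound is trivial. Otherwise let $[a,b]$ attain $\Phi_\epsilon$. If its second term is at least $\Phi_\epsilon/2$, apply Proposition 6.1. So assume that $ap_b\ge\Phi_\epsilon/2$.

Let $g_0$ be the least integer such that $[1,g_0]$ is $(\epsilon/2)$-heavy, and let $a_0=\max\{a,g_0\}$. Then $[a_0,b]$ is $(\epsilon/2)$-heavy, and $A=a_0p_b\ge\Phi_\epsilon/2$. The bound is trivial if $A$ is below the constant of Proposition 6.3.

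If $b\le a_0A$, Proposition 6.3 gives $q=\Omega(A/\log^4A)$. If $b>a_0A$, then $k/g_0>A$, and Proposition 6.1 applied to $[1,g_0]$ gives $q+1\ge c_{\epsilon/2}A$. Every distance parameter used is at least $\epsilon/512$, so these bounds apply to an $(\epsilon/600)$-tester. □

## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Proposition 6.2

PROOF. By Lagrange interpolation (see, e.g., [3]), every polynomial $P$ of degree less than $d$ satisfies
$$P(0)=\sum_{j=1}^dc_jP(j^4),\qquad c_j=\prod_{i\in[d]\setminus\{j\}}\frac{i^4}{i^4-j^4}.$$
In particular, $\sum_jc_j=1$. We have
$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le2,\qquad\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le\frac1{j^2},$$
where the second bound uses the factor $i=1$ when $j\ge2$. Hence $\sum_j|c_j|\le\sum_j2/j^2<4$, and the sum $C$ of the positive $c_j$ is at most $5/2$.

Let $X_{\rm no}=j^4$ with probability $c_j/C$ for each positive $c_j$. Let $X_{\rm yes}=j^4$ with probability $|c_j|/C$ for each negative $c_j$, and let $X_{\rm yes}=0$ with the remaining probability $1/C\ge2/5$. The interpolation identity says that their moments of order less than $d$ agree. □

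### A.2 Proof of Corollary 1.3

PROOF. Let $\alpha=\epsilon/300$. An $\alpha$-heavy window has length at least $\alpha/p$, so
$$\Phi_\alpha\le1+pk+\min\{k,\ p^2k^2/\alpha^2\}=O(M).$$
Theorem 1.1 gives the upper bound.

The lower bound is trivial if $pk<1$. Otherwise the window of length $\lceil1/p\rceil\le2/p$ that ends at $k$ is $1$-heavy. Proposition 6.1 then gives $q+1=\Omega(\min\{k,p^2k^2\})=\Omega(M)$. □
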